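# Imagined trends and cycles in misspecified learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the normal learning model of Heidhues, Kőszegi, and Strack (2021), with smooth, bounded, additive misinference and a constant fundamental. We give the agent an arbitrarily small prior probability that the fundamental has a trend proportional to $t^q$, $q>0$. Let $\lambda$ be the slope, at an equilibrium, of her average signal in her own forecast. Her forecast converges to that equilibrium with positive probability if $\lambda<(q+2)/(2q+2)$, and with probability zero if the inequality is reversed. The possibility of a linear trend thus lowers the stability threshold from $1$ to $3/4$. For an explicit class of S-shaped feedback functions, her forecast almost surely approaches a cycle that is periodic in $\log t$. We also give a global condition, with threshold $1/2$, under which her forecast converges in density whatever time patterns she entertains alongside the constant model, provided her posterior variance vanishes. If the condition is strictly violated at a stable equilibrium, an imagined seasonal trend prevents convergence with positive probability.

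**Keywords.** Misspecified model, Bayesian learning, nonconvergence, Berk–Nash equilibrium, limit cycle.

**JEL classification.** D83, D84.

## 1. Introduction

Heidhues, Kőszegi, and Strack (2021, henceforth HKS) show that a misspecified Bayesian who learns about a one-dimensional fundamental with normal noise settles down, even though her actions distort her signals. In their macroeconomic example, a representative agent ends up permanently exuberant or permanently pessimistic. She can move between the two states only finitely often.

The agent in HKS is certain that the fundamental never changes. Since she is right about this, her certainty may look harmless. But while she is learning, her actions drift, and so do the signals she believes she sees. We ask whether convergence survives if she allows, with however small a probability, that this drift is real. The answer depends on the strength of the feedback from beliefs to signals, and not on the size of her doubt.

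Section 2 discusses earlier work, and Section 3 presents the model. The true fundamental is constant. Misinference is additive, as in the three examples that HKS solve, and we assume it is bounded and smooth. The agent holds the prior of HKS with probability $1-\pi$. With probability $\pi>0$, she adds a trend $\beta t^q$ with unknown $\beta$. We write $h(\theta)$ for the average signal she perceives when she acts on the belief $\theta$. Equilibrium beliefs are the fixed points of $h$. When $\pi=0$, those with slope $\lambda=h'(\theta)$ below $1$ are stable.

In Section 4, we show that for every $\pi>0$ the threshold is instead

$$\lambda_q=\frac{q+2}{2q+2}.$$

An equilibrium with $\lambda<\lambda_q$ is the limit of her forecasts with positive probability, and one with $\lambda>\lambda_q$ is so with probability zero. For a linear trend the threshold is $3/4$, and it ranges over all of $(1/2,1)$ as $q$ varies. Beliefs can therefore almost surely fail to converge even when the unique equilibrium belief is the truth, which she would learn if $\pi$ were zero. The main step is to show that Bayesian updating does not eliminate the false trend when $\lambda>1/2$.

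In Section 5, we allow her to entertain arbitrary time patterns alongside the constant model. Suppose that every nonequilibrium belief generates signals that are on average closer to the equilibrium than to that belief. Then, provided her posterior variance vanishes, her forecast is near the equilibrium in a fraction of periods that tends to one. If instead some belief strictly violates this condition at a stable equilibrium, one imagined seasonal trend makes her forecast oscillate forever with positive probability.

In Section 6, we return to the macroeconomic example. For an explicit class of feedback functions, the agent almost surely alternates between exuberance and pessimism forever. Her forecast approaches a deterministic function of $\log t$, and only its phase is random. Section 7 concludes.

## 2. Related literature

Esponda and Pouzo (2016) introduce Berk–Nash equilibrium. Esponda et al. (2021) and Fudenberg et al. (2021) study its stability with finitely many actions and time-invariant subjective models. In the classic examples of nonconvergence (Nyarko 1991, Fudenberg et al. 2017), the belief that best fits an action recommends a different action. Lanzani (2025) obtains cycles from a concern for misspecification. Our agent maximizes expected output, and she can cycle although a strict, self-confirming equilibrium exists.

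Ba (2021) links the survival of a model against competitors to self-confirming equilibrium. Jin (2026) shows that updating favors the simpler of two equally good explanations, and that this can itself produce cycles. Both work with finitely many actions. With continuous actions, we find that the more complex explanation survives.

The closest ideas come from adaptive learning in linear macroeconomic models, where least squares learning with stationary regressors converges if feedback is below $1$ (Bray and Savin 1986). The number $1/2$ is familiar there. It appears in the sufficient conditions of Fourgeaud et al. (1986) for general regressors, and as the boundary of root-$t$ convergence (Marcet and Sargent 1995). Kottmann (1990) and Zenner (1995) also study convergence with forecast feedback, the latter allowing polynomial trends. That superfluous parameters or a readiness to extrapolate can destabilize learning is the theme of Evans (1989) and Grandmont (1998). In a linear model with $\pi=1$, the threshold $\lambda_q$ follows from an elementary eigenvalue calculation, for which we claim no priority.

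Most closely related, Cho and Kasa (2017) show in a linear asset-pricing model that a forecasting model with random-walk parameters can drive out a constant-parameter model under model averaging. The idea that feedback can vindicate a fear of instability is theirs. In their setting, the winning model keeps reacting to new shocks. Our agent's posterior variance vanishes, she correctly learns that the trend coefficient is zero, and the fluctuations that remain are deterministic.

Relative to this work, our contributions are an almost sure threshold for nonlinear feedback that holds for every $\pi>0$, a global condition for robust convergence together with a converse, and an exact description of behavior when convergence fails. We use the stochastic approximation framework of Benaïm (1999), and our argument for the phase of the cycle follows Benaïm and Hirsch (1995). The nonconvergence theorems of Pemantle (1990) and Brandière and Duflo (1996) do not apply directly, for a reason we explain in Section 4.

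## 3. Learning environment

### 3.1 Setup

**The objective environment.** In period $t=1,2,\dots$, the agent chooses an action $a_t$ from an interval and observes output $Q(a_t,b_t)$. The state is $b_t=\Theta+\epsilon_t$, where $\Theta$ is constant and the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$.

**The agent's subjective beliefs.** She believes that output is $\tilde Q(a_t,b_t)$, which is strictly increasing in $b_t$. She therefore infers that the state was the number $y_t$ solving $\tilde Q(a_t,y_t)=Q(a_t,b_t)$. We assume that her misinference is additive:

$$y_t=b_t+m(a_t).$$

She believes that $b_t=\Theta_t+\epsilon_t$, where

$$\Theta_t=\alpha+I\beta t^q. \tag{1}$$

Under her prior, $\alpha\sim\mathcal N(\theta_0,v_0)$, $\beta\sim\mathcal N(0,v_1)$, and $I\in\{0,1\}$ are independent of each other and of the shocks, with $v_0,v_1>0$. She assigns probability $\pi$ to $I=1$. The exponent $q>0$ is fixed. The case $\pi=0$ is the model of HKS, and we consider $\pi\in(0,1]$.

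After $t$ periods, let $w_t$ be her posterior probability that $I=1$. Let $\tilde\theta_t$ and $V_t$ be her posterior mean and variance of $\Theta_{t+1}$. We call $\tilde\theta_t$ her *forecast*.

As in HKS, she regards all actions as equally informative, so she maximizes current expected output. We assume that the maximizer exists and is unique for the beliefs we consider. Let $a^*(\theta)$ be her action when she is sure that the coming fundamental is $\theta$, and define

$$h(\theta)=\Theta+m(a^*(\theta)).$$

A point $\theta^*$ is *stationary* if $h(\theta^*)=\theta^*$. HKS show that stationary points correspond to the Berk–Nash equilibria of their model, and that when $\pi=0$, beliefs converge to one at which $h(\theta)-\theta$ crosses zero from above. With additive misinference, every stationary point is self-confirming: the action $a^*(\theta^*)$ generates signals distributed exactly as $\mathcal N(\theta^*,\sigma^2)$.

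We maintain the following analogue of the regularity conditions in HKS.

**Assumption 1.**

(i) The function $m$ is bounded and Lipschitz.

(ii) The function $h$ is twice continuously differentiable, has a bounded derivative, and has finitely many fixed points.

(iii) There is $D>0$ such that, if her belief about the coming fundamental has mean $\theta$ and variance $V\le 1/D$, her action $a$ satisfies $|a-a^*(\theta)|\le DV$.

Part (iii) holds trivially if $\tilde Q_a$ is affine in $b$. We verify it for the macroeconomic example in Appendix A.7.

### 3.2 Preliminaries

Write $p=2q+1$ and $\rho_t=\sqrt{(\log t)/t}$, and define

$$c_t=\frac1t\sum_{s\le t}y_s,\qquad d_t=\frac{q+1}{t^{q+1}}\sum_{s\le t}s^qy_s,\qquad u_t=\frac pq(d_t-c_t),\qquad z_t=(c_t,u_t).$$

Up to small errors, $c_t$ is the forecast she would make if she ruled out a trend, and $u_t$ is the amount she would add if she were sure of one.

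**Lemma 1 (Posterior beliefs).** *The following bounds hold uniformly over histories and $t\ge2$.*

*(i) For each $j\ge1$, the $j$th absolute central posterior moment of $\Theta_{t+1}$ is $O(\rho_t^j)$.*

*(ii) We have $\tilde\theta_t=c_t+w_tu_t+O((1+|z_t|)/t)$ and $(1-w_t)|u_t|=O(\rho_t+|z_t|/t)$.*

*(iii) If $\pi<1$, then*

$$\log\frac{w_t}{1-w_t}=\frac{tu_t^2}{2p\sigma^2}-\frac p2\log t+O(1+|z_t|^2).$$

Thus she becomes confident in her forecast after every history. She essentially ignores the trend while $|u_t|$ is below $p\sigma\rho_t$, and fully extrapolates it when $|u_t|$ is well above this level.

## 4. Convergence and nonconvergence of the agent's beliefs

Our main result identifies the possible limits of her forecast.

**Theorem 1.** *Suppose that Assumption 1 holds and the prior is (1), with $\pi\in(0,1]$. Almost surely, if the forecast converges, its limit is stationary. Let $\theta^*$ be stationary and $\lambda=h'(\theta^*)$.*

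*(i) If $\lambda<\lambda_q$, then $\tilde\theta_t\to\theta^*$ with positive probability.*

*(ii) If $\lambda>\lambda_q$, then $\tilde\theta_t\to\theta^*$ with probability zero.*

*In particular, if $h'>\lambda_q$ at every stationary point, then almost surely neither her forecast nor her action converges.*

To see where $\lambda_q$ comes from, suppose first that she is sure of the trend. In the time scale $\tau=\log t$, her statistics approximately follow

$$\dot c=h(c+u)-c,\qquad \dot u=p\,[h(c+u)-c]-(q+1)u. \tag{2}$$

The forecast $x=c+u$ then satisfies $\dot x=(q+1)(2h(x)-x-c)$. Differentiating again gives

$$\ddot x+2(q+1)\,[\lambda_q-h'(x)]\,\dot x=(q+1)\,[h(x)-x]. \tag{3}$$

The right-hand side is the force that moves beliefs in HKS, but it now acts on an oscillator. A moving forecast makes the signals move, and she extrapolates that movement. Where $h'>\lambda_q$, this effect makes the friction in (3) negative.

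The difficulty is that when $\pi<1$, she does not follow (2) near an equilibrium. In the band $|u_t|<p\sigma\rho_t$, she behaves like the agent in HKS, for whom the equilibrium attracts whenever $\lambda<1$. This band is wider than the sampling noise, and the resulting departure from (2) is too large for the standard nonconvergence theorems. Indeed, with exogenous signals she would stay in the band and discard the trend. The next result rules this out when feedback is strong.

**Proposition 1 (The doubt survives).** *Under the assumptions of Theorem 1, let $\theta^*$ be stationary with $h'(\theta^*)>1/2$. Almost surely on the event $\tilde\theta_t\to\theta^*$, the following statements hold.*

*(i) There is $\delta>0$ such that $|z_t-(\theta^*,0)|\ge t^{\delta-1/2}$ for all large $t$.*

*(ii) We have $\limsup_t|u_t|/\rho_t=\infty$, and hence $\limsup_t w_t=1$.*

The intuition is as follows. When her forecast deviates from $\theta^*$ by $x$, her signal deviates on average by about $\lambda x$. If $\lambda>1/2$, her forecast is then a better predictor than $\theta^*$ itself, so her model accumulates likelihood relative to the constant $\theta^*$. But her model can outperform $\theta^*$ only if her estimates differ from $(\theta^*,0)$. Past deviations therefore force current ones, and the deviations compound at a power rate. Since the Bayesian penalty for an extra parameter is only logarithmic, the size of $\pi$ is irrelevant.

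## 5. Generalizations

As $q\to\infty$, the threshold $\lambda_q$ falls to $1/2$. We now show that no time pattern can do more damage than this, and that the relevant condition is global. Say that a stationary point $\theta^*$ satisfies the *halfway condition* if

$$\frac{h(x)-\theta^*}{x-\theta^*}<\frac12\qquad\text{for all }x\ne\theta^*. \tag{4}$$

Equivalently, $h(x)$ is closer to $\theta^*$ than to $x$. Say that $\tilde\theta_t\to\theta^*$ *in density* if, for every $\delta>0$, the fraction of periods $t\le T$ with $|\tilde\theta_t-\theta^*|>\delta$ tends to zero as $T\to\infty$.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\theta^*$ be stationary.*

*(i) Suppose that (4) holds. Let her prior over sequences $(\Theta_t)$ be $(1-\pi)\nu_0+\pi\nu_1$, where $\pi<1$, $\nu_0$ is the prior of HKS, and $\nu_1$ is any distribution under which each $\Theta_t$ has finite variance. Then almost surely on the event $V_t\to0$, we have $\tilde\theta_t\to\theta^*$ in density.*

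*(ii) Suppose that $h'(\theta^*)<1$ and the ratio in (4) exceeds $1/2$ at some $x$. Then there are $q>0$ and an integer $n\ge2$ with the following property. If $t^q$ in (1) is replaced by $t^q\mathbf 1\{n\text{ divides }t\}$, then for every $\pi\in(0,1]$, we have $V_t\to0$ after every history, and with positive probability $\tilde\theta_t$ approaches a nonconstant sequence of period $n$.*

Part (i) places no parametric restriction on her doubts. It uses the standard fact that a Bayesian mixture predicts almost as well as each of its components. Under (4), any forecast other than $\theta^*$ predicts worse than $\theta^*$ does, so she cannot make such forecasts often.

Part (ii) shows that a strict violation of (4) matters however far from $\theta^*$ it occurs. She can confine the offending belief to a rare season and attribute the signals it generates to a growing seasonal effect.

## 6. Economic applications

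**Negative feedback.** Suppose that $h$ is nonincreasing, as it is for the firm in HKS that underestimates the price sensitivity of demand. Then there is a unique stationary point, and it satisfies (4). Under Assumption 1, the prediction of HKS is therefore robust in the sense of Theorem 2(i).

**Exuberance and pessimism.** In the macroeconomic example of HKS, $\Theta=0$ and

$$\tilde Q(a,b)=b-L(a-b),\qquad Q(a,b)=\tilde Q(a,b+m(a)),$$

where $L$ is symmetric, $L''>0$, and $|L'|<1$. The feedback $m$ is odd, bounded, and twice continuously differentiable, with $m'>0$ everywhere and $m''<0$ on $(0,\infty)$. Here $a^*(\theta)=\theta$, so $h=m$.

If $m'(0)\le1$, the truth is the only stationary point. If $m'(0)>1$, the case that HKS consider, there are also an exuberant and a pessimistic one. In either case, the forecast converges when $\pi=0$.

Suppose that $m'(0)>\lambda_q$, and let $\bar x>0$ solve $m'(\bar x)=\lambda_q$.

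**Theorem 3.** *In this example, let the prior be (1) with $\pi\in(0,1]$. Suppose that $m'(0)>\lambda_q$ and*

$$\int_0^{\bar x}m(x)\,dx<\frac{\bar x^2}{2}. \tag{5}$$

*Then (3) has a nonconstant periodic solution $X$, which is unique up to a time shift. If $P$ is its least period, then $X(\tau+P/2)=-X(\tau)$, and $\max X$ exceeds every stationary point. Almost surely, there is a phase $\varphi$ such that*

$$\tilde\theta_t-X(\log t+\varphi)\to0.$$

Condition (5) holds automatically if $m'(0)\le1$, and it also covers cases with three equilibria. For instance, take a linear trend and $m(a)=M\tanh a$. Then the theorem applies whenever $3/4<M\le1.04$ (Appendix A.7).

The cycle does not depend on $\pi$, on the noise, or on the parameters of the normal priors. In the limit, her forecast at date $e^{P/2}t$ is the mirror image of her forecast at date $t$, and each swing overshoots every equilibrium. Meanwhile her posterior over $\beta$ concentrates on the true value $0$. Her estimate of $\beta$ shrinks like $t^{-q}$, but she multiplies it by $t^q$, so its effect on her behavior never fades.

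## 7. Conclusion

The convergence theorem of HKS relies on the agent's certainty about something that is true. With negative feedback, this certainty can be relaxed very generally. With sufficiently strong positive feedback, it cannot be relaxed at all.

Our results have limits. We treat only additive misinference, and we leave open the boundary cases $\lambda=\lambda_q$ and equality in (4). The results are also asymptotic, and the cycles can be very slow. For a linear trend, the linearization of (3) at the threshold has period $2\pi\sqrt2$, so each swing lasts about 85 times as long as the previous one.

## Appendix: Proofs

We rescale the state so that $\sigma=1$. The letter $C$ denotes a constant that may change from line to line. In pathwise arguments, constants may depend on the path. Let $\mathcal F_t$ be the history through period $t$, and put $\kappa=(q+1)/p$.

The quantity $\mu_t=\Theta+m(a_{t+1})$ is $\mathcal F_t$-measurable and bounded. By Assumption 1,

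$$y_{t+1}=\mu_t+\epsilon_{t+1},\qquad |\mu_t-h(\tilde\theta_t)|\le CV_t. \tag{6}$$

We use three elementary facts.

**(F1)** For adapted $X_s$, almost surely $\sum_{s<t}X_s\epsilon_{s+1}=o(\sum_{s<t}X_s^2)+O(1)$ (Lai and Wei 1982, Lemma 2). Also, $\sum_{s\le t}\epsilon_s^2/s-\log t$ converges almost surely.

**(F2)** If $X_{t+1}=X_t+Y_t/(t+1)$, then in any inner product,

$$(t+1)\|X_{t+1}\|^2-t\|X_t\|^2=\|X_t\|^2+2\langle X_t,Y_t\rangle+\frac{\|Y_t\|^2}{t+1}.$$

**(F3)** Let $R_t=\sum_{s<t}|X_s|^2$. If $t|X_t|^2\ge\delta(1+R_t)$ for all large $t$, where $\delta>0$, then $\liminf_t t^{1-\delta}|X_t|^2>0$. This holds because $1+R_{t+1}\ge(1+\delta/t)(1+R_t)$.

### A.1 Proof of Lemma 1 and the belief recursion

Fix $t$ and put $\gamma=\beta t^q$. Given $I=1$, she believes that $y_s=\alpha+\gamma(s/t)^q+\epsilon_s$. Her posterior over $(\alpha,\gamma)$ is therefore normal, with precision matrix $tG+O(1)$, where

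$$G=\begin{pmatrix}1&1/(q+1)\\ 1/(q+1)&1/p\end{pmatrix},\qquad \det G=\frac{q^2}{p(q+1)^2}>0.$$

Up to an error $O((1+|z_t|)/t)$, its mean is

$$G^{-1}\begin{pmatrix}c_t\\ d_t/(q+1)\end{pmatrix}=\begin{pmatrix}c_t-u_t/q\\ (q+1)u_t/q\end{pmatrix}.$$

Up to the same error, the posterior mean of $\Theta_{t+1}$ is thus $c_t+u_t$ given $I=1$, and it is $c_t$ given $I=0$. This proves the first claim in (ii).

Let $\hat\gamma$ and $s_t^2$ be the posterior mean and variance of $\gamma$ given $I=1$, so that $s_t^2=(1+O(1/t))/(t\det G)$. The model $I=0$ is the model $I=1$ conditioned on $\gamma=0$. This has two consequences. First, the two conditional means of $\Theta_{t+1}$ differ by $O(|\hat\gamma|)$. Second, the Bayes factor for $I=1$ is the ratio of the prior to the posterior density of $\gamma$ at zero (Dickey 1971). For $\pi<1$, this gives

$$\frac{w_t}{1-w_t}=\frac{\pi}{1-\pi}\,\frac{s_t}{\sqrt{v_1}\,t^q}\exp\Big(\frac{\hat\gamma^2}{2s_t^2}\Big).$$

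Substituting for $\hat\gamma$ and $s_t$ yields (iii).

The last display also implies $1-w_t\le Ct^{p/2}e^{-t\hat\gamma^2/C}$. Treating separately the cases in which $|\hat\gamma|$ is below and above a large multiple of $\rho_t$, we obtain $(1-w_t)|\hat\gamma|^j=O(\rho_t^j)$ for each $j\ge1$. This is trivial if $\pi=1$. Taking $j=1$ completes (ii). Finally, the posterior of $\Theta_{t+1}$ is a mixture of two normals with variances $O(1/t)$. Its $j$th absolute central moment is $O(t^{-j/2}+(1-w_t)|\hat\gamma|^j)$, which proves (i). ∎

The definitions of $c_t$ and $d_t$ give

$$z_{t+1}=z_t+\frac{Bz_t+\mathbf e\,y_{t+1}+O(|z_t|/t)}{t+1},\qquad B=\begin{pmatrix}-1&0\\-p&-(q+1)\end{pmatrix},\quad \mathbf e=\begin{pmatrix}1\\p\end{pmatrix}. \tag{7}$$

Let $F(z)=Bz+\mathbf e\,h(c+u)$, which is the vector field in (2). By (6) and Lemma 1,

$$z_{t+1}=z_t+\frac{F(z_t)+\mathbf e\,\epsilon_{t+1}+r_t}{t+1},\qquad |r_t|\le C\Big((1-w_t)|u_t|+\rho_t^2+\frac{|z_t|}t\Big)\le C\Big(\rho_t+\frac{|z_t|}t\Big). \tag{8}$$

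Since $\sum_s\epsilon_s/s$ converges, Kronecker's lemma shows that the shocks' contribution to $c_t$ and $d_t$ vanishes almost surely. Hence $z_t$ is almost surely bounded. Moreover, if $\mu_t$ converges to $\mu$, then $z_t\to(\mu,0)$ and $\tilde\theta_t\to\mu$.

By (6), it follows that, up to a null event, $\tilde\theta_t\to\theta^*$ if and only if $\theta^*$ is stationary and $z_t\to(\theta^*,0)$. It also follows that the forecast converges whenever the action does.

The variable $k_t=c_t-u_t/p$ is unaffected by the current shock. By (7), on bounded paths,

$$k_{t+1}=k_t+\frac{\kappa u_t+O(1/t)}{t+1}. \tag{9}$$

When we study a stationary point $\theta^*$, we subtract it from all signals and fundamentals, so that $\theta^*=0$. This changes $z_t-(\theta^*,0)$ only by $O(1/t)$.

### A.2 Two auxiliary lemmas

The first lemma collects standard stochastic approximation arguments.

**Lemma 2.** *Let $z_t$ be an adapted, almost surely bounded process satisfying*

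$$z_{t+1}=z_t+\frac{F(z_t)+\xi_{t+1}+r_t}{t+1}.$$

*Suppose that $F$ is continuously differentiable and Lipschitz, with flow $\Phi$. Suppose that the $\xi_t$ are martingale differences with uniformly bounded conditional variances, and that $|r_t|\le Ct^{-1/3}(1+|z_t|)$ for a deterministic $C$.*

*(i) Almost surely, for every $K>1$, $\max_{t\le s\le Kt}|z_s-\Phi_{\log(s/t)}(z_t)|=O(t^{-1/3})$.*

*(ii) Suppose that $F(z^*)=0$, the eigenvalues of $DF(z^*)$ have negative real parts, and $z_t$ has full support for all large $t$. Then $z_t\to z^*$ with positive probability.*

*Proof.* Let $N_t=\sup_{l\ge t}|\sum_{s=t}^l\xi_{s+1}/(s+1)|$. By Gronwall's inequality, whenever $N_t\le1$, the maximum in (i) is at most $C(N_t+t^{-1/3})$. Here $C$ is deterministic given $K$ and a bound on $|z_t|$. The series $\sum_s s^{1/3}\xi_{s+1}/(s+1)$ converges almost surely, so summation by parts gives $N_t=O(t^{-1/3})$. This proves (i).

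For (ii), choose an integer $K\ge2$ and a ball around $z^*$ on which $|\Phi_{\log K}(z)-z^*|\le|z-z^*|/2$. Fix a large $T$. With positive probability, $z_T$ lies in the ball. By Kolmogorov's inequality, $N_T\le T^{-1/3}$ with probability at least $1/2$ conditional on $\mathcal F_T$. On the intersection of these events, $N_t\le2T^{-1/3}$ for all $t\ge T$, so by induction $z_{K^jT}$ lies in the ball for all $j$. Part (i) then gives $z_{K^jT}\to z^*$, and hence $z_t\to z^*$. ∎

**Lemma 3.** *Let $X_t$ be an adapted process in a Euclidean space, satisfying*

$$X_{t+1}=X_t+\frac{A_tX_t+\mathbf v\,\epsilon_{t+1}+r_t}{t+1}$$

*for a fixed $\mathbf v\ne0$. Let $A$ be a matrix whose eigenvalues have positive real parts. Almost surely on the event that $X_t\to0$, $A_t\to A$, and $r_t=O(\rho_t)$, the following statements hold.*

*(i) We have $X_t=O(\rho_t)$.*

*(ii) If $X_t$ is scalar, then $\sum_t r_t^2=\infty$.*

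*Proof.* The variable $\zeta_t=\sum_{s>t}\epsilon_s/s$ is normal with variance at most $1/t$. By the Borel–Cantelli lemma, $\zeta_t=O(\rho_t)$. Therefore $W_t=X_t+\mathbf v\zeta_t$ tends to zero and satisfies

$$W_{t+1}=W_t+\frac{A_tW_t}{t+1}+O(\rho_t/t).$$

Choose an inner product in which $\langle x,Ax\rangle>0$ for all $x\neq0$. For large $t$, we then have $\|W_{t+1}\|\ge\|W_t\|-C\rho_t/t$. Summing to infinity gives $\|W_t\|\le C\sum_{s\ge t}\rho_s/s=O(\rho_t)$, which proves (i).

For (ii), suppose that $\sum_t r_t^2<\infty$. For large $t$, we have $A_t>0$, so (F2) and part (i) give

$$(t+1)X_{t+1}^2-tX_t^2\ge\tfrac12X_t^2-2r_t^2+2\mathbf vX_t\epsilon_{t+1}+\frac{\mathbf v^2\epsilon_{t+1}^2/2-C\rho_t^2}{t+1}.$$

Summing and using (F1), we obtain $tX_t^2\ge\frac13(1+\sum_{s<t}X_s^2)$ for all large $t$. By (F3), this contradicts (i). ∎

### A.3 Proof of Proposition 1

Normalize $\theta^*=0$, write $\lambda=h'(0)$, and work on the event $\tilde\theta_t\to0$. Let $S_t=\sum_{s<t}\tilde\theta_s^2$. Let $\tilde E$ and $\tilde E_t$ denote integration over the fundamentals with respect to her prior and her period-$t$ posterior, holding the signals fixed. The log-likelihood ratio of her model against the constant $0$ is

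$$\Lambda_t=\log\tilde E\exp\sum_{s\le t}\big(\Theta_sy_s-\Theta_s^2/2\big). \tag{10}$$

*Step 1: A lower bound on $\Lambda_t$.* Put $\Delta=\Theta_{t+1}-\tilde\theta_t$ and $x_t=y_{t+1}-\tilde\theta_t$. Then

$$\Lambda_{t+1}-\Lambda_t=\tilde\theta_ty_{t+1}-\tilde\theta_t^2/2+\log\tilde E_t\exp(\Delta x_t-\Delta^2/2).$$

The inequality $e^v\ge1+v+v^2/2+v^3/6$ holds for all real $v$. Together with $\tilde E_t\Delta=0$ and Lemma 1(i), it gives

$$\tilde E_t\exp(\Delta x_t-\Delta^2/2)\ge1+\tfrac12V_t(x_t^2-1)-C(1+|x_t|)^3\rho_t^3.$$

Almost surely, $x_t=O(\sqrt{\log t})$. The logarithm of the left-hand side is therefore at least $\frac12V_t(x_t^2-1)-O(t^{-5/4})$. Furthermore,

$$V_t(x_t^2-1)\ge V_t\big(\epsilon_{t+1}^2-1+2(\mu_t-\tilde\theta_t)\epsilon_{t+1}\big).$$

The terms on the right are martingale differences whose conditional variances are $O(\rho_t^4)$, so their sum converges. Hence

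$$\Lambda_t\ge\sum_{s<t}\big(\tilde\theta_s\mu_s-\tilde\theta_s^2/2+\tilde\theta_s\epsilon_{s+1}\big)-O(1).$$

By (6), $\mu_s=(\lambda+o(1))\tilde\theta_s+O(\rho_s^2)$. Using $\lambda>1/2$, $\sum_s\rho_s^4<\infty$, and (F1), we conclude that

$$\Lambda_t\ge\tfrac12(\lambda-\tfrac12)S_t-O(1).$$

*Step 2: An upper bound on $\Lambda_t$.* We bound the prior densities of $\alpha$ and of $(\alpha,\gamma)$ by a constant and evaluate the Gaussian integrals in (10). The component $I=0$ contributes at most $Ct^{-1/2}e^{tc_t^2/2}$. For large $t$, the component $I=1$ contributes at most $Ct^{-1}e^{Ct|z_t|^2}$. Thus

$$\Lambda_t\le Ct|z_t|^2-\tfrac12\log t+C.$$

Combining this with Step 1, we have for all large $t$ that

$$S_t+\log t\le Ct|z_t|^2. \tag{11}$$

*Step 3: The deviations compound.* The matrix $B$ has the distinct eigenvalues $-1$ and $-(q+1)$. In an inner product that makes its eigenvectors orthonormal, $\langle z,Bz\rangle\le-\|z\|^2$. Applying (F2) to (7) gives, for large $t$,

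$$(t+1)\|z_{t+1}\|^2-t\|z_t\|^2\le-\tfrac12\|z_t\|^2+C\mu_t^2+2\langle z_t,\mathbf e\rangle\epsilon_{t+1}+\frac{C(1+\epsilon_{t+1}^2)}{t}.$$

We sum this inequality and use (F1) and $\sum_{s<t}\mu_s^2\le C(1+S_t)$. The result is

$$1+\sum_{s<t}|z_s|^2\le C(S_t+\log t).$$

Together with (11) and (F3), this proves part (i).

*Step 4: The estimated trend is large.* Suppose that $u_t=O(\rho_t)$. Since $k_t\to0$, summing (9) from $t$ to infinity gives $k_t=O(\rho_t)$. Then $z_t=O(\rho_t)$, contradicting part (i). So $|u_t|/\rho_t$ is unbounded, and Lemma 1(iii) gives $\limsup_t w_t=1$. ∎

### A.4 Proof of Theorem 1

We showed in A.1 that limits are stationary and that convergence of actions implies convergence of forecasts. Since there are finitely many stationary points, the last sentence of the theorem follows from (ii).

Normalize $\theta^*=0$. The Jacobian $A=DF(0)$ satisfies

$$\operatorname{tr}A=2(q+1)(\lambda-\lambda_q),\qquad \det A=(q+1)(1-\lambda).$$

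*Part (i).* If $\lambda<\lambda_q$, both eigenvalues have negative real parts. The vector $(y_1,\dots,y_t)$ has a positive density, and for $t\ge2$, $z_t$ is a surjective linear function of it. Hence $z_t$ has full support, and Lemma 2(ii) applies to (8).

*Part (ii).* We work on the event $z_t\to0$ and derive a contradiction outside a null set. Proposition 1 applies because $\lambda>\lambda_q>1/2$.

Suppose first that $\lambda<1$. Then both eigenvalues of $A$ have positive real parts, and $F(z_t)=A_tz_t$ with $A_t\to A$. Lemma 3(i) gives $z_t=O(\rho_t)$, which contradicts Proposition 1(i).

Now suppose that $\lambda\ge1$. The characteristic polynomial of $A$ equals $p/4>0$ at $-1/2$ and is nonpositive at $0$. Since the trace is positive, the eigenvalues satisfy $-1/2<s_-\le0<s_+$.

In the coordinates $(k,u)$, the ODE has $\dot k=\kappa u$, so the eigenvector for $s_-$ is $(1,s_-/\kappa)$. We apply the stable manifold theorem if $\lambda>1$ and the center manifold theorem if $\lambda=1$ (Perko 2001, Section 2.7). These give a locally invariant $C^2$ curve $u=\psi(k)$ with $\psi(0)=0$ and $\psi'(0)=s_-/\kappa$. Extend $\psi$ to the real line, and let $\eta(z)=u-\psi(k)$.

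Near the origin, $\nabla\eta\cdot F$ is continuously differentiable and vanishes where $\eta$ does. It therefore equals $\chi(z)\eta(z)$ for a continuous function $\chi$. Differentiating at the origin shows that $\nabla\eta(0)$ is a left eigenvector of $A$ with eigenvalue $\chi(0)$. It annihilates the eigenvector for $s_-$, so $\chi(0)=s_+$.

By (8) and (9), $\eta_t=\eta(z_t)$ satisfies, for large $t$,

$$\eta_{t+1}=\eta_t+\frac{\chi(z_t)\eta_t+p\,\epsilon_{t+1}+r_t'}{t+1},\qquad r_t'=O\big((1-w_t)|u_t|+\rho_t^2\big)=O(\rho_t).$$

Lemma 3(i) gives $\eta_t=O(\rho_t)$. That is, $u_t=\psi_t+O(\rho_t)$, where $\psi_t=\psi(k_t)$. Substituting into (9) yields

$$\psi_{t+1}=\psi_t+\frac{(s_-+o(1))\psi_t+O(\rho_t)}{t+1}.$$

We have $\rho_t/\rho_{t+1}=1+(\frac12+o(1))/t$ and $s_->-1/2$. Hence, for some $\delta>0$ and all large $t$, the ratio $Z_t=|\psi_t|/\rho_t$ satisfies

$$Z_{t+1}\ge Z_t+\frac{\delta Z_t-C}{t}.$$

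By Proposition 1(ii), $Z_t$ is unbounded, so this inequality forces $Z_t\to\infty$. Thus $|u_t|/\rho_t\to\infty$, and Lemma 1(iii) gives $1-w_t\le1/t$ eventually. But then $r_t'=O(\rho_t^2)$ is square summable, contradicting Lemma 3(ii). ∎

### A.5 Proof of Theorem 2

Normalize $\theta^*=0$, and let $\phi$ be the standard normal density.

*Part (i).* Define $\Lambda_t$ by (10). Keeping only the component $\nu_0$ of the prior and evaluating the Gaussian integral gives, after every history,

$$\Lambda_T\ge\log(1-\pi)-\tfrac12\log(1+Tv_0)-\frac{\theta_0^2}{2v_0}.$$

Thus $\liminf_T\Lambda_T/T\ge0$.

For an upper bound, note that

$$\Lambda_{t+1}-\Lambda_t=\log\tilde E_t\,\phi(y_{t+1}-\Theta_{t+1})-\log\phi(y_{t+1}).$$

Since $|\phi''|\le1$, the expectation is at most $\phi(y_{t+1}-\tilde\theta_t)+V_t$. Fix a rational $\eta\in(0,1)$. On the event $V_t\to0$, (6) implies that this bound is eventually at most $\phi(h(\tilde\theta_t)-\tilde\theta_t+\epsilon_{t+1})+\eta$. Define

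$$J_\eta(x)=E\log\big[\phi(h(x)-x+\epsilon)+\eta\big]-E\log\phi(h(x)+\epsilon),\qquad\epsilon\sim\mathcal N(0,1).$$

The first integrand is bounded, and $h$ is bounded. The martingale law of large numbers and (6) therefore give

$$\frac{\Lambda_T}{T}\le\frac1T\sum_{t<T}J_\eta(\tilde\theta_t)+o(1). \tag{12}$$

As $\eta\downarrow0$, $J_\eta(x)$ decreases to $J_0(x)=xh(x)-x^2/2$. By (4), this is negative for $x\ne0$. The convergence is uniform on compact sets, by Dini's theorem. Also, $\limsup_{|x|\to\infty}J_\eta(x)\le\log\eta+C$. So there is a compact set outside which $J_\eta\le-1$ for all sufficiently small $\eta$.

It follows that, for each $\delta>0$, there is $\delta'>0$ such that for all small $\eta$,

$$J_\eta(x)\le\omega(\eta)-\delta'\mathbf 1\{|x|>\delta\}\quad\text{for all }x,$$

where $\omega(\eta)\to0$ as $\eta\to0$. By (12) and the lower bound, the upper density of $\{t:|\tilde\theta_t|>\delta\}$ is at most $\omega(\eta)/\delta'$. Letting $\eta\to0$ proves the claim.

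*Part (ii).* The ratio $h(x)/x$ exceeds $1/2$ at some $x$, which we may take to be positive, and it tends to zero as $x\to\infty$. By the mean value theorem, there is $\gamma^*>0$ at which the ratio lies in $(1/2,1)$ and has a negative derivative. Choose $q>0$ so that $\kappa=(q+1)/(2q+1)$ equals this value of the ratio. Then

$$h(\gamma^*)=\kappa\gamma^*,\qquad h'(\gamma^*)<\kappa.$$

Group the periods into blocks of length $n$, and define

$$\bar c_j=\frac1{jn}\sum_{s\le jn}y_s,\qquad \bar d_j=\frac{q+1}{j^{q+1}}\sum_{i\le j}i^qy_{in},\qquad \bar z_j=(\bar c_j,\bar d_j).$$

The argument for Lemma 1 applies with the entries $1/(q+1)$ and $1/p$ of $G$ divided by $n$, which leaves $G$ positive definite. It shows that $V_t=O(\rho_t^2)$ after every history, and that the forecast is within $O(\rho_t)$ of its value given $I=1$.

Let $(\alpha_j,\gamma_j)$ be the linear function of $\bar z_j$ defined by the normal equations

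$$\bar c_j=\alpha_j+\frac{\gamma_j}{n(q+1)},\qquad \bar d_j=\alpha_j+\kappa\gamma_j.$$

For $1\le i\le n$, her forecast for period $jn+i$ is then

$$\alpha_j+\gamma_j\mathbf 1\{i=n\}+O\Big(\rho_j+\frac{1+|\bar z_j|+\sum_{l=1}^{i-1}|y_{jn+l}|}{j}\Big). \tag{13}$$

By (6) and the Lipschitz continuity of $h$,

$$E[y_{jn+i}\mid\mathcal F_{jn}]=h(\alpha_j+\gamma_j\mathbf 1\{i=n\})+O(\rho_j(1+|\bar z_j|)).$$

The process $\bar z_j$ is almost surely bounded and has full support, for the same reasons as $z_t$. It therefore satisfies the hypotheses of Lemma 2, with filtration $(\mathcal F_{jn})_j$ and vector field

$$\bar F(\bar c,\bar d)=\Big(\big(1-\tfrac1n\big)h(\alpha)+\tfrac1nh(\alpha+\gamma)-\bar c,\ \ (q+1)\big[h(\alpha+\gamma)-\bar d\big]\Big).$$

Treat $1/n$ as a continuous parameter. When it is zero, $\bar F$ vanishes at $(0,\kappa\gamma^*)$. The Jacobian there is triangular, with the negative diagonal entries $h'(0)-1$ and $(q+1)(h'(\gamma^*)/\kappa-1)$. By the implicit function theorem, for large $n$ there is a nearby zero with $\gamma\ne0$ whose eigenvalues have negative real parts.

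By Lemma 2(ii), $\bar z_j$ converges to this zero with positive probability. Since $y_t/t\to0$ almost surely, (13) gives the claim. ∎

### A.6 Proof of Theorem 3

*The differential equation.* We use a classical device for Liénard equations. The map $(c,u)\mapsto(x,\dot x)$ is a diffeomorphism that takes (2) to (3). Define

$$f(x)=2(q+1)[\lambda_q-m'(x)],\qquad U(x)=(q+1)\int_0^x[s-m(s)]\,ds,\qquad H=\tfrac12\dot x^2+U(x)-U(\bar x).$$

Then (3) reads $\ddot x+f(x)\dot x+U'(x)=0$, and $\dot H=-f(x)\dot x^2$.

The function $U$ is even. On $[0,\infty)$, it is either increasing or first decreasing and then increasing. By (5), $U(\bar x)>0=U(0)$. Hence both $U(x)-U(\bar x)$ and $f(x)$ have the sign of $|x|-\bar x$.

The set $\mathcal D=\{H\le0\}$ is therefore connected, lies in $\{|x|\le\bar x\}$, and contains $(\pm\bar x,0)$. Every rest point has $H<0$ and $|x|<\bar x$. Within $\mathcal D$, $H$ increases strictly along nonconstant orbits. Along any nonconstant orbit,

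$$\frac{d}{d\tau}\Big[H\,e^{2\int_0^\tau f}\Big]=2f(x)\,[U(x)-U(\bar x)]\,e^{2\int_0^\tau f}\ge0,$$

and the bracketed product on the left increases strictly, because $x$ is not constant on any interval.

Two conclusions follow. First, once $H\ge0$, we have $H>0$ forever after. Second, every nonconstant periodic orbit lies in $\{H>0\}$ and satisfies $\oint f\,d\tau>0$. Since the divergence of the vector field is $-f$, every such orbit is hyperbolic and attracting.

Forward orbits are bounded, because $h$ is bounded and $B$ is stable. By the Poincaré–Bendixson theorem, every orbit starting in $\{H>0\}$ converges to a periodic orbit. Each periodic orbit encloses a rest point, and hence all of $\mathcal D$.

If there were two periodic orbits, they would bound an invariant annulus without rest points. Take a point in the interior of the annulus that is attracted to the inner one. Its backward orbit would converge to a periodic orbit, which is impossible because all periodic orbits attract. So there is a unique periodic orbit $\Gamma$, and it attracts all of $\{H>0\}$.

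Since $-X$ also solves (3), uniqueness gives $X(\tau+P/2)=-X(\tau)$. Since $\Gamma$ encloses $(\bar x,0)$, we have $\max X>\bar x$, which exceeds every stationary point.

*The learning process.* Let $\mathcal L$ be the set of limit points of $z_t$. By Lemma 2(i), the path of $z_t$ in the time scale $\log t$ is almost surely a bounded asymptotic pseudotrajectory of (2). We use two results of Benaïm (1999, Theorem 5.7 and Proposition 6.4). The limit set of such a path is compact and invariant. Moreover, if it contains only finitely many rest points and a continuous function increases strictly along all its nonconstant orbits, then it is a single rest point.

Thus, if $\mathcal L\subseteq\mathcal D$, the forecast converges. This has probability zero by Theorem 1, because $m'>\lambda_q$ at every stationary point. So almost surely $\mathcal L$ meets $\{H>0\}$. Being closed and invariant, it then contains $\Gamma$.

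By hyperbolicity, there are an integer $K\ge2$ and a neighborhood of $\Gamma$ on which $\Phi_{\log K}$ at least halves the distance to $\Gamma$. Choose a large $T$ at which $z_T$ is close to $\Gamma$, and let $\delta_j$ be the distance from $z_{K^jT}$ to $\Gamma$. By Lemma 2(i) and induction, these points remain in the neighborhood, and

$$\delta_{j+1}\le\delta_j/2+C(K^jT)^{-1/3}.$$

Hence $\sum_j\delta_j<\infty$.

Let $Y(\tau)$ be the solution of (2) corresponding to $X$, and let $Y(\tau_j)$ be a point of $\Gamma$ nearest to $z_{K^jT}$. Then

$$|Y(\tau_{j+1})-Y(\tau_j+\log K)|\le C\big(\delta_j+\delta_{j+1}+K^{-j/3}\big),$$

and the right-hand side is summable. Since $Y$ is a smooth embedding of the circle $\mathbb R/P\mathbb Z$, the sequence $\tau_j-\log(K^jT)$ converges modulo $P$ to some $\varphi$. Lemma 2(i) then gives $z_t-Y(\log t+\varphi)\to0$. Finally, $\tilde\theta_t=c_t+u_t+o(1)$ by Lemma 1(ii). ∎

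### A.7 Calculations for the macroeconomic example

Parts (i) and (ii) of Assumption 1 follow from the properties of $m$. For part (iii), let $\ell(x)=E\,L'(x-\epsilon)$. This function is odd and strictly increasing, with $\ell'(0)>0$. Its second derivative is bounded, because it is a Gaussian smoothing of a bounded function. Her first-order condition is $\tilde E_t\,\ell(a-\Theta_{t+1})=0$, so Taylor's theorem gives $|\ell(a-\tilde\theta_t)|\le CV_t$. Hence $|a-\tilde\theta_t|\le CV_t$ when $V_t$ is small.

For $q=1$ and $m=M\tanh$, we have $\cosh^2\bar x=4M/3$, and (5) becomes

$$M<\frac{\bar x^2}{2\log\cosh\bar x}.$$

The right-hand side exceeds $1$ and increases in $\bar x$, and hence in $M$. At $M=1$, it equals $(\log3)^2/(4\log(4/3))>1.048$. So (5) holds for $3/4<M\le1.04$.
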